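# Sharp Limits on the Convergence of Progressive Decoupling in the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar's progressive decoupling algorithm solves a convex problem of Bolza through a separate minimization at each instant of time. We show that the minimizers can fail to converge at every interior instant. This happens already in minimizing $\int_0^T|x|\,dt$ subject to $|\dot x|\le 1$, from $C^1$ arcs arbitrarily close to the solution. For time-reversible problems with free endpoints, a sharp rest point and a Hamiltonian of at most quadratic growth, we find the exact remedy: almost everywhere convergence holds for all initial velocities in $W^{s,2}$ if and only if $s\ge 1/4$. We also show, for any autonomous convex problem with a primal-dual solution, that an interior corner in the optimal arc forces errors of order at least $1/k$ in the arcs and $1/\sqrt k$ in the velocities. This holds for every smooth start and every fixed proximal parameter, and both exponents are best possible.

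**Keywords:** *progressive decoupling algorithm, convex problems of Bolza, almost everywhere convergence, lower bounds, wave packets, maximal estimates.*

MSC classifications: 49M27, 49M29, 65K10, 42B25

## 1 Introduction

When a method splits a problem into many small ones, it is natural to expect the answers to the small problems to settle down. With finitely many subproblems, that follows from convergence of the method. With a continuum of them it is a separate question.

We study it for the algorithm proposed by Rockafellar in [15] for the problem

$$(P)\qquad \text{minimize }\int_0^T L(x(t),\dot x(t))\,dt+l(x(0),x(T)),$$

where $L$ and $l$ are closed proper convex functions on $\mathbb R^n\times\mathbb R^n$. The arcs belong to the space $\mathcal A^2$ of absolutely continuous functions with derivative in $\mathcal L^2$. A *solution pair* consists of arcs $\bar x,\bar p\in\mathcal A^2$ with

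$$(\dot{\bar p},\bar p)\in\partial L(\bar x,\dot{\bar x})\ \text{ a.e.},\qquad (\bar p(0),-\bar p(T))\in\partial l(\bar x(0),\bar x(T)).$$

We assume throughout that one exists.

The algorithm specializes progressive decoupling [14], which goes back to Spingarn [17], to the complementary orthogonal subspaces

$$\mathcal S=\{(x,\dot x,x(0),x(T))\mid x\in\mathcal A^2\},\qquad \mathcal S^\perp=\{(\dot p,p,p(0),-p(T))\mid p\in\mathcal A^2\}$$

of $\mathcal L^2\times\mathcal L^2\times\mathbb R^n\times\mathbb R^n$. Fix $r>0$. Given $x^{k-1}$ and $p^{k-1}$, one calculates at each instant $t$

$$(z^k(t),w^k(t))=\operatorname*{argmin}_{z,w}\Big\{L(z,w)-z\cdot\dot p^{k-1}(t)-w\cdot p^{k-1}(t)+\frac r2|z-x^{k-1}(t)|^2+\frac r2|w-\dot x^{k-1}(t)|^2\Big\},\tag{1.1}$$

and at the endpoints

$$(c_0^k,c_1^k)=\operatorname*{argmin}_{c_0,c_1}\Big\{l(c_0,c_1)-c_0\cdot p^{k-1}(0)+c_1\cdot p^{k-1}(T)+\frac r2|c_0-x^{k-1}(0)|^2+\frac r2|c_1-x^{k-1}(T)|^2\Big\}.$$

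(We follow [15, (3.1)]. In [15, (3.4)] the symbols $p$ and $\dot p$ are interchanged.) With $\Delta f^k=f^k-f^{k-1}$, the new arcs are determined by the orthogonal decomposition

$$(z^k,w^k,c_0^k,c_1^k)=(x^k,\dot x^k,x^k(0),x^k(T))-r^{-1}(\Delta\dot p^k,\Delta p^k,\Delta p^k(0),-\Delta p^k(T)).\tag{1.2}$$

By [15, Theorem 3.5], the arcs converge pointwise to a solution pair and their derivatives converge weakly. We determine limits on two ways of improving this.

The first concerns speed. In finite dimensions, linear convergence is generic in a certain sense, and it is guaranteed for piecewise linear-quadratic objectives [16]. The prospect of an infinite-dimensional extension is raised in [15, Section 4]. In Section 2 we show that, from smooth starting arcs, *linear convergence is impossible whenever the optimal velocity has an interior discontinuity*. At a corner we obtain lower bounds with the best exponents.

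The second, which is our main subject, concerns the instantaneous minimizers $w^k(t)$. Consider the problem

$$\text{minimize }\int_0^T|x(t)|\,dt\quad\text{subject to}\quad \dot x(t)=u(t)\in[-1,1],\tag{1.3}$$

with free endpoints. It satisfies the hypotheses of [15], and $w^k$ is the control proposed in iteration $k$. In Section 3 we construct $C^1$ starting arcs from which $w^k(t)$ *diverges for every* $t\in(0,T)$. Their derivatives lie in the Sobolev space $W^{s,2}$ for every $s<1/4$. In Section 4 we prove that initial derivatives in $W^{1/4,2}$, of any size, always give convergence almost everywhere. Both results hold in every dimension for the problems described in Assumption 3.1.

The closest earlier results are of different kinds. For the Douglas–Rachford method, to which progressive decoupling is equivalent here, norm convergence can fail [2], [3] or be arbitrarily slow [7]. Those examples are built in abstract Hilbert spaces, whereas in (1.3) norm convergence always holds. Preininger and Vuong [13] found sharp rates for gradient projection on a class of bang-bang problems. Our lower bound applies to each individual problem with a corner and needs no smoothness of $L$. Caffier, Malisani and Pfeiffer [4] propagate time regularity through a different splitting in order to gain compactness. We know of no earlier regularity threshold for pointwise convergence of a splitting method.

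The exponent $1/4$ is the one found by Carleson [5] and Dahlberg and Kenig [6] for pointwise convergence in the linear Schrödinger equation on the line. From that subject we borrow traveling wave packets [6] and the kernel method for maximal estimates [5], [10]. What must be shown here is that the algorithm transports such packets, and that its nonsmooth, nonlinear steps do not move the threshold. Section 5 discusses what remains open.

## 2 Limiting the speed at a corner

Replacing $(L,l,p^k)$ by $(L/r,l/r,p^k/r)$ reduces the algorithm to $r=1$ and preserves all our hypotheses. *We therefore take $r=1$, and the results hold for every fixed $r>0$.* Positive constants $C,c$ may depend on the problem and the starting arcs, but not on $k$, $t$ or the shift $\delta$ used below. Write

$$y=(x,p),\qquad J(x,p)=(p,x),\qquad \|y\|_{\mathcal A}^2=\|y\|_2^2+\|\dot y\|_2^2+|y(0)|^2+|y(T)|^2.$$

Define $M(x,p)=\{(v,q)\mid (q,p)\in\partial L(x,v)\}$. The monotonicity of $\partial L$ says that

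$$(V-V')\cdot J(y-y')\ge0\quad\text{when } V\in M(y),\ V'\in M(y').\tag{2.1}$$

For a solution pair $\bar y$, put $E_k=\|y^k-\bar y\|_{\mathcal A}^2$ and $d_k=E_{k-1}-E_k$.

**Proposition 2.1** (the iteration as an inclusion). *Given $y^{k-1}$, the pair $y^k$ is the unique pair of arcs in $\mathcal A^2$ such that*

$$\hat v^k\in M(\hat y^k)\ \text{ a.e.},\quad\text{where }\ \hat y^k=(\hat x^k,\hat p^k)=y^k-J\Delta\dot y^k,\quad \hat v^k=\dot y^k-J\Delta y^k,\tag{2.2}$$

$$(p^k(0)-\Delta x^k(0),\,-p^k(T)-\Delta x^k(T))\in\partial l(x^k(0)-\Delta p^k(0),\,x^k(T)+\Delta p^k(T)).\tag{2.3}$$

*Moreover,*

$$d_k\ge\|\Delta y^k\|_{\mathcal A}^2+2\int_0^T(\hat v^k-\dot{\bar y})\cdot J(\hat y^k-\bar y)\,dt,\tag{2.4}$$

*and the integrand is nonnegative.*

**Proof.** Let $\mathbf x^k\in\mathcal S$ and $\mathbf p^k\in\mathcal S^\perp$ correspond to $x^k$ and $p^k$. By (1.2), the minimizer is $\mathbf x^k-\Delta\mathbf p^k$. Its optimality means that $\mathbf p^k-\Delta\mathbf x^k$ is a subgradient there, which is (2.2)–(2.3). Uniqueness follows from that of the minimizer and of its decomposition. Orthogonality gives

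$$2\langle\mathbf x^k-\Delta\mathbf p^k-\bar{\mathbf x},\ \mathbf p^k-\Delta\mathbf x^k-\bar{\mathbf p}\rangle=d_k-\|\Delta y^k\|_{\mathcal A}^2.$$

The endpoint part of the left side is nonnegative by the monotonicity of $\partial l$. Dropping it yields (2.4). □

Thus $E_k$ is nonincreasing, $\sum d_k\le E_0$, and $\Delta y^k\to0$ uniformly. Since $w^k=\dot x^k-\Delta p^k$, the sequences $w^k(t)$ and $\dot x^k(t)$ converge or diverge together.

Because $L$ does not depend on $t$, the iterates can also be compared with their own translates.

**Proposition 2.2** (comparison of translates). *The differences $Y^k(t)=y^k(t+\delta)-y^k(t)$ satisfy, almost everywhere on their domain,*

$$\Delta\big(|Y^k|^2+|\dot Y^k|^2\big)+|\Delta\dot Y^k|^2\le\frac d{dt}\big[Y^k\cdot JY^k+\Delta Y^k\cdot J\Delta Y^k\big].\tag{2.5}$$

**Proof.** Apply (2.1) to (2.2) at the times $t+\delta$ and $t$. Omitting the index $k$, we get

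$$0\le2(\dot Y-J\Delta Y)\cdot J(Y-J\Delta\dot Y)=\frac d{dt}[Y\cdot JY+\Delta Y\cdot J\Delta Y]-2Y\cdot\Delta Y-2\dot Y\cdot\Delta\dot Y.$$

Now use $2f\cdot\Delta f=\Delta|f|^2+|\Delta f|^2$. □

The next result is an inverse theorem in the manner of Bernstein: rapid approximation by the iterates forces smoothness of the limit.

**Theorem 2.3** (speed limit). *Suppose that $\dot x^0,\dot p^0\in\mathcal A^2$, and let $(\bar x,\bar p)$ be any solution pair.*

(a) *If $\bar x$ has unequal one-sided derivatives at some $\tau\in(0,T)$, then for all $k\ge1$*

$$\|x^k-\bar x\|_\infty\ge c/k,\qquad\|\dot x^k-\dot{\bar x}\|_2\ge c/\sqrt k.$$

(b) *If $\|\dot x^k-\dot{\bar x}\|_2=O(k^{-\gamma})$ for some $\gamma>1/2$, then $\bar x$ is $C^1$ on $(0,T)$.*

*The same statements hold for the dual arcs.*

**Proof.** Let $I\subset(0,T)$ be a compact interval. Take a Lipschitz function $\chi\ge0$ with compact support in $(0,T)$ that equals $1$ on $I$. Multiply (2.5) by $\chi/\delta^2$, integrate by parts, and sum over the first $k$ iterations. The quotients $Y^j/\delta$ have $\mathcal L^2$ norm at most $\|\dot y^j\|_2\le C$, so each iteration contributes at most a constant. Letting $\delta\to0$, we find that $\dot y^k$ is absolutely continuous on $I$ and

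$$\|\ddot y^k\|_{\mathcal L^2(I)}\le C\sqrt k.\tag{2.6}$$

For (a), take $\tau$ interior to $I$ and put $Qf=f(\tau+\delta)-2f(\tau)+f(\tau-\delta)$. There is $\kappa>0$ with $|Q\bar x|\ge\kappa\delta$ for small $\delta$, whereas $|Qx^k|\le C\delta^{3/2}\sqrt k$ by (2.6). For $\delta=\varepsilon/k$ with $\varepsilon$ small and fixed, it follows that

$$\kappa\delta/2\le|Q(x^k-\bar x)|\le\min\big\{4\|x^k-\bar x\|_\infty,\ \sqrt{2\delta}\,\|\dot x^k-\dot{\bar x}\|_2\big\}.$$

For (b), apply the inequality $\|g\|_\infty^2\le C\|g\|_2(\|g\|_2+\|\dot g\|_2)$ on $I$ to $g=\dot x^{2k}-\dot x^k$. The right side is $O(k^{1/2-\gamma})$. Hence the continuous functions $\dot x^k$ converge uniformly on $I$ along the powers of $2$. □

**Example 2.4** (the exponents are attained). Let $n=1$. Take $L(x,v)=x$ for $|v|\le1$ and $l(x_0,x_1)=-bx_1$ for $x_0=a$, with the value $\infty$ otherwise. For any $a\in\mathbb R$ and $b\in(0,T)$, a solution pair is

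$$\bar x(t)=a+|t-\tau|-\tau,\qquad\bar p(t)=t-\tau,\qquad\text{where }\tau=T-b.$$

So Theorem 2.3(a) applies to this piecewise linear problem throughout an open set of endpoint data. Conditions (2.2)–(2.3) give

$$\dot x^k=w^k+\Delta p^k,\quad x^k(0)=a+\Delta p^k(0),\quad\dot p^k=1+\Delta x^k,\quad p^k(T)=b-\Delta x^k(T),$$

with $\hat p^k$ normal to $[-1,1]$ at $w^k$. For $e=|w^k-\dot{\bar x}|\le2$, the integrand in (2.4) is at least $|t-\tau|e$. Splitting the interval at $|t-\tau|=\sqrt{d_k}$ gives $\|e\|_1\le C\sqrt{d_k}$, and therefore

$$\|x^k-\bar x\|_\infty+E_k\le C\sqrt{d_k}.$$

Thus $E_{k-1}\ge E_k+cE_k^2$, so $1/E_k-1/E_{k-1}\ge c/(1+cE_0)$ as long as $E_k>0$. Hence $\|\dot x^k-\dot{\bar x}\|_2^2\le E_k\le C/k$. Some $j\in(k,2k]$ then has $d_j\le C/k^2$, and so $\|x^j-\bar x\|_\infty\le C/j$. Neither exponent in Theorem 2.3(a) can be improved.

## 3 Making the velocities diverge at every instant

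We turn to problems whose solution is as smooth as it could be.

**Assumption 3.1** (a sharp rest point). *The endpoints are free, $l\equiv0$, and:*

(a) *for some $\rho>0$, $L(x,v)\ge\rho|x|$ everywhere and $L(0,v)=0$ when $|v|\le\rho$;*

(b) *$L(x,-v)=L(x,v)$;*

(c) *the Hamiltonian $H(x,p)=\sup_v\{p\cdot v-L(x,v)\}$ satisfies $|H(x,p)|\le C(1+|x|^2+|p|^2)$.*

Condition (c) follows from [15, Assumption 2.1]. Problem (1.3), where $H(x,p)=|p|-|x|$, satisfies all three conditions.

By (a), $M(0)$ contains the ball of radius $\rho$ about the origin. In particular $\bar y=0$ is a solution pair, and we use it in $E_k$. Condition (2.3) becomes

$$p^k(0)=\Delta x^k(0),\qquad p^k(T)=-\Delta x^k(T).\tag{3.1}$$

By Proposition 2.1, any sequence that satisfies (3.1) and the linear equation

$$\Delta\dot y^k=Jy^k\tag{3.2}$$

is generated by the algorithm, provided that $|\hat v^k|\le\rho$ for all $k$.

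The modes of this linear system come from the eigenvalue problem $-\ddot\varphi=\xi^2\varphi$ with $\dot\varphi(0)=\varphi(0)$ and $\dot\varphi(T)=-\varphi(T)$. For real $m\ge0$, define $\theta(m)=\theta_m\in(0,\pi/2)$ by $T\cot\theta_m-2\theta_m=m\pi$. Implicit differentiation gives

$$\theta(m)\asymp(m+1)^{-1},\qquad-\theta'(m)\asymp(m+1)^{-2},\qquad\theta''(m)\asymp(m+1)^{-3},\tag{3.3}$$

where $\asymp$ denotes two-sided bounds with constants depending only on $T$. For $m=0,1,2,\dots$ put

$$\xi_m=\cot\theta_m,\qquad\lambda_m=(1-i/\xi_m)^{-1}=e^{i\theta_m}\cos\theta_m,$$

$$\omega_m(t)=\xi_mt-\theta_m=\frac{m\pi t}T+\Big(\frac{2t}T-1\Big)\theta_m,\tag{3.4}$$

$$\varphi_m=n_m\cos\omega_m,\qquad\psi_m=n_m\sin\omega_m=-\dot\varphi_m/\xi_m,\qquad n_m^{-2}=\frac T2+\frac1{1+\xi_m^2}.$$

The $\varphi_m$ are the normalized eigenfunctions. By Sturm–Liouville theory they form an orthonormal basis of scalar $\mathcal L^2$. The functions $\varphi_m/\xi_m$ form one of scalar $\mathcal A^2$ for the inner product

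$$[f,g]=\int_0^T\dot f\dot g\,dt+f(0)g(0)+f(T)g(T),\qquad\text{and}\qquad[f,\varphi_m]=\xi_m^2\int_0^Tf\varphi_m\,dt.\tag{3.5}$$

In particular, $\sum a_m\varphi_m$ and $\sum a_m\psi_m$ have $\mathcal L^2$ norm at most $(\sum|a_m|^2)^{1/2}$.

For finitely many complex coefficients $c_m$, call

$$x^k=\sum_m\operatorname{Re}(\lambda_m^kc_m)\frac{\cos\omega_m}{\xi_m},\qquad p^k=\sum_m\operatorname{Im}(\lambda_m^kc_m)\frac{\sin\omega_m}{\xi_m}$$

a *free orbit*. It satisfies (3.1)–(3.2), because $\Delta\lambda_m^k=i\lambda_m^k/\xi_m$ and the $\varphi_m$ satisfy their boundary conditions. Its velocities are

$$\dot x^k=\tfrac12\operatorname{Im}(G_-^k-G_+^k),\quad\dot p^k=\tfrac12\operatorname{Im}(G_-^k+G_+^k),\quad\text{where }G_\pm^k=\sum_m\lambda_m^kc_me^{\pm i\omega_m}.\tag{3.6}$$

The factor $e^{i\theta}\cos\theta$ is familiar from Douglas–Rachford iterations on two subspaces [1]. What matters here is how the angle depends on the frequency. A wave of frequency $\xi$ advances about $\xi^{-2}$ along the time axis in each iteration, and loses a fraction of about $\xi^{-2}/2$ of its height. It can therefore cross the whole interval with a loss that is independent of $\xi$.

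To make this precise we use two classical estimates [8, Theorems 2.1 and 2.2], combined with partial summation. Let $S=\sum a_me^{if(m)}$ run over the integers in an interval of length at most $B$, where $B\ge1$. Let $f$ be real and $C^2$, and let the weights $a_m\in[0,A]$ be monotone. Then

$$|S|\le CA/\varepsilon\quad\text{if $f'$ is monotone and }\operatorname{dist}(f',2\pi\mathbb Z)\ge\varepsilon,\tag{3.7}$$

$$|S|\le CA(B\Lambda^{1/2}+\Lambda^{-1/2})\quad\text{if }|f''|\asymp\Lambda>0.\tag{3.8}$$

**Lemma 3.2** (a focusing packet). *There are $C_1,c_1>0$, depending only on $T$, with the following property. Let $0<a<b<T$, let $U$ be a nonempty open subinterval of $(0,a/2)$, and let $\eta>0$. For all large $N$ there is a free orbit with coefficients supported in $[N,2N]$ such that:*

(a) *$\sum|c_m|=1$ and $\sum|c_m|^2\le C_1N^{-1/2}$;*

(b) *$|\dot y^0|\le C_1\sqrt{(b-a)/a}$ on $[0,T]$, and $|\dot y^0|\le\eta$ outside $U$;*

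(c) *for each $t\in[a,b]$ and each choice of sign, some $k\in[N,C_1N^2]$ has $\pm\dot x^k(t)\ge c_1$ and $\mp\dot p^k(t)\ge c_1$.*

**Proof.** Fix $\tau\in U$, and let $\gamma>0$ be a small constant, to be chosen depending only on $T$. Put

$$\sigma=\frac{\pi}{T|\theta'(N)|}\asymp N^2,\qquad\kappa=(a-\tau)\sigma,\qquad B=\Big\lceil\gamma\sqrt{N/(b-a)}\Big\rceil,$$

$$c_m=B^{-1}\exp\big(-i(m\pi a/T+\kappa\theta_m)\big)\quad\text{for }N\le m<N+B.$$

Then (a) holds. By (3.4),

$$G_\pm^k(t)=\frac1B\sum_m(\cos\theta_m)^ke^{if_\pm(m)},\qquad f_\pm(m)=\frac{m\pi(\pm t-a)}T+\Big(k-\kappa\pm\Big(\frac{2t}T-1\Big)\Big)\theta(m).$$

Since $B=o(N)$, we have from (3.3), uniformly in $m$, $t$ and $k=O(N^2)$,

$$f_\pm'(m)=\frac\pi T\Big(\pm t-\tau-\frac k\sigma\Big)+o(1)\quad\text{as }N\to\infty.\tag{3.9}$$

For $k=0$ we have $|f_\pm''|\asymp a/N$. So (3.8) gives $|G_\pm^0|\le o(1)+C\gamma^{-1}\sqrt{(b-a)/a}$. For $t\notin U$, the derivatives (3.9) stay away from $2\pi\mathbb Z$, and (3.7) gives $G_\pm^0=O(1/B)$. This proves (b).

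Now let $t\in[a,b]$, and consider the integers $k$ within $2\pi/\theta_N$ of $(t-\tau)\sigma$. They lie in $[N,CN^2]$ when $N$ is large. For each of them,

$$f_+'(N)=O(1/N),\qquad|f_+''|\le C\big((b-a)N^{-1}+N^{-2}\big).$$

Thus $f_+$ varies by at most $C\gamma^2+o(1)$ over the range of summation. Choose $\gamma$ so that this is at most $1/2$ for large $N$.

As $k$ runs through these integers, $f_+(N)$ makes more than a full turn in steps of size $\theta_N$. We can therefore pick $k$ so that $f_+(N)$ is within $1/2$ of $\mp\pi/2$ modulo $2\pi$. Since $k\le CN^2$, the weights $(\cos\theta_m)^k$ are at least some $c>0$ depending only on $T$. Hence $\mp\operatorname{Im}G_+^k(t)\ge c\cos1$.

For the same $k$, (3.9) gives $f_-'=-2\pi t/T+o(1)$. So $G_-^k(t)=O(1/B)$ by (3.7), uniformly on $[a,b]$. Now (c) follows from (3.6). □

**Theorem 3.3** (divergence at every instant). *Suppose that $l\equiv0$ and Assumption 3.1(a) holds. There are starting arcs $x^0,p^0$, arbitrarily small in $C^1[0,T]$ and with derivatives in $W^{s,2}(0,T)$ for every $s<1/4$, such that:*

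(a) *the iterates form a bounded sequence in $C^1[0,T]$;*

(b) *for every $t\in(0,T)$, each of the sequences $\dot x^k(t)$, $\dot p^k(t)$ and $w^k(t)$ diverges.*

**Proof.** We construct scalar arcs, to be multiplied by a fixed unit vector of $\mathbb R^n$. Choose intervals $[a_\nu,b_\nu]\subset(0,T)$, $\nu\ge1$, which cover every point of $(0,T)$ infinitely often and have $(b_\nu-a_\nu)/a_\nu\to0$. For instance, cut $[T/j,T-T/j]$ into $j^2$ equal pieces for $j=3,4,\dots$. Choose pairwise disjoint nonempty open intervals $U_\nu\subset(0,a_\nu/2)$.

Set $K_0=0$. Given $K_{\nu-1}$, take a free orbit $y_\nu^k$ from Lemma 3.2 for $[a_\nu,b_\nu]$, $U_\nu$ and $\eta=2^{-\nu}$, with $N_\nu\ge2^\nu(K_{\nu-1}+1)$. Since $|\lambda_m|<1$, we can then choose an integer $K_\nu\ge\max\{N_\nu,C_1N_\nu^2\}$ such that

$$\|\dot y_1^k+\dots+\dot y_\nu^k\|_\infty\le2^{-\nu}\quad\text{for }k\ge K_\nu.\tag{3.10}$$

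From $|\lambda_m^k-1|\le k\sin\theta_m$ we also get

$$\|\dot y_\nu^k-\dot y_\nu^0\|_\infty\le Ck/N_\nu\le C2^{-\nu}\quad\text{for }k\le K_{\nu-1}.\tag{3.11}$$

Finally, Lemma 3.2(b) and the disjointness of the $U_\nu$ give

$$\Big\|\sum_{\mu>\nu}|\dot y_\mu^0|\Big\|_\infty\le C_1\sup_{\mu>\nu}\sqrt{(b_\mu-a_\mu)/a_\mu}+2^{-\nu}\to0.\tag{3.12}$$

Since also $\|y_\nu^k\|_\infty\le C/N_\nu$, the series $y^k=\sum_\nu y_\nu^k$ converges in $C^1$ for each $k$. It satisfies (3.1)–(3.2). By (3.10)–(3.12),

$$\max_{K_{\nu-1}\le k\le K_\nu}\|\dot y^k-\dot y_\nu^k\|_\infty\to0\quad\text{as }\nu\to\infty.\tag{3.13}$$

Together with Lemma 3.2(a), this bounds the sequence $y^k$ in $C^1$. For all small $\varepsilon>0$, the sequence $\varepsilon y^k$ therefore has $|\hat v^k|\le\rho$ at every $t$, and so is generated by the algorithm.

By (3.13) and Lemma 3.2(c), at every $t\in(0,T)$ both $\dot x^k(t)$ and $\dot p^k(t)$ have upper limit at least $c_1$ and lower limit at most $-c_1$. This proves (b).

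Lemma 3.2(a) gives $\|\dot y_\nu^0\|_2\le CN_\nu^{-1/4}$ and $\|\ddot y_\nu^0\|_2\le CN_\nu^{3/4}$. By interpolation, $\|\dot y_\nu^0\|_{W^{s,2}}\le CN_\nu^{s-1/4}$. These norms are summable for $s<1/4$, because $N_\nu\ge2^\nu$. □

## 4 Recovering convergence at the threshold

Throughout this section Assumption 3.1 is in force, and the starting arcs need not be small. Equation (3.2) is then replaced by $\Delta\dot y^k=J(y^k-\hat y^k)$, where $\hat y^k$ depends nonlinearly on the iterates. We first show that this term has finite total mass and creates little roughness.

**Proposition 4.1** (summability). *For any starting arcs in $\mathcal A^2$,*

$$\|\Delta y^k\|_{\mathcal A}^2+\|\hat y^k\|_1+\|y^k\|_2^2\le Cd_k\quad(k\ge1),\tag{4.1}$$

$$\sup_{t\in[0,T]}\sum_{k\ge0}|y^k(t)|^2<\infty.\tag{4.2}$$

**Proof.** Since $M(0)$ contains a ball of radius $\rho$, (2.1) gives $V\cdot Jy\ge\rho|y|$ for $V\in M(y)$. So (2.4) bounds the first two terms in (4.1). From $\hat y^k=y^k-J\Delta\dot y^k$ we have

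$$|\hat y^k|^2\le2|\hat y^k||y^k|+|\Delta\dot y^k|^2.$$

The arcs $y^k$ are uniformly bounded, so $\|\hat y^k\|_2^2\le Cd_k$. This bounds the third term.

If $(v,q)\in M(x,p)$, then $v$ is a subgradient of $H(x,\cdot)$ at $p$, and $q$ is one of $-H(\cdot,p)$ at $x$. Assumption 3.1(c) therefore gives $|\hat v^k|\le C(1+|\hat y^k|)$. Since $\dot y^k=\hat v^k+J\Delta y^k$, it follows that $\int|\hat y^k||\dot y^k|\,dt\le Cd_k$.

Multiplying $y^k=\hat y^k+J\Delta\dot y^k$ by $2\dot y^k$ yields

$$\frac d{dt}|y^k|^2=2\hat y^k\cdot\dot y^k+\Delta(\dot y^k\cdot J\dot y^k)+\Delta\dot y^k\cdot J\Delta\dot y^k.$$

The middle term telescopes. Hence $\sum_{k=1}^K|y^k|^2$ has total variation bounded independently of $K$. Its integral is bounded by (4.1), and (4.2) follows. □

**Theorem 4.2** (norm convergence with a rate). *For any starting arcs in $\mathcal A^2$, $E_k\to0$. If $\dot y^0\in W^{s,2}(0,T)$ with $0<s<1/2$, then*

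$$\sum_{k\ge1}k^{s-1}E_k<\infty.\tag{4.3}$$

**Proof.** Extend each $x^k$ evenly and each $p^k$ oddly to $2T$-periodic functions. In this proof, dots denote derivatives almost everywhere, and $\|\cdot\|$ is the $\mathcal L^2$ norm over a period. By Assumption 3.1(b), the extensions satisfy (2.2), and hence (2.5).

The functions $x^k$ remain continuous. At $e\in\{0,T\}$, the function $p^k$ jumps by $2\sigma_e^k$, where $\sigma_0^k=p^k(0)$ and $\sigma_T^k=-p^k(T)$. By (3.1), $\sigma_e^k=\Delta x^k(e)$ for $k\ge1$.

For $0<\delta<T$, put

$$Y^k=(X^k,P^k)=y^k(\cdot+\delta)-y^k,\qquad D_k(\delta)=\|Y^k\|^2+\|\dot Y^k\|^2,\qquad\eta_e^k=X^k(e).$$

Evenness gives $X^k(e-\delta)=-\eta_e^k$. Therefore $2\eta_e^k=\int_{e-\delta}^e\dot X^k\,dt$, and

$$|\eta_e^k|\le\sqrt\delta\,\|\dot Y^k\|,\qquad|\Delta\eta_e^k|\le\sqrt\delta\,\|\Delta\dot Y^k\|.\tag{4.4}$$

The function $P^k$ jumps by $2\sigma_e^k$ at $e-\delta$ and by $-2\sigma_e^k$ at $e$. Integrating (2.5) over a period thus gives

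$$D_k-D_{k-1}+\|\Delta\dot Y^k\|^2\le8\sum_e\big(\eta_e^k\cdot\Delta x^k(e)+\Delta\eta_e^k\cdot\Delta\sigma_e^k\big).$$

Sum over $k=1,\dots,K$. After summation by parts, the right side is

$$8\sum_e\Big(\eta_e^K\cdot x^K(e)-\eta_e^0\cdot x^0(e)+\sum_{k=1}^K\Delta\eta_e^k\cdot\big(\Delta\sigma_e^k-x^{k-1}(e)\big)\Big).$$

The factors $\Delta\sigma_e^k-x^{k-1}(e)$ are square summable by (4.2). With $R=\sum_{k=1}^K\|\Delta\dot Y^k\|^2$, we conclude from (4.4) that

$$D_K-D_0+R\le C\sqrt\delta\,\big(\sqrt{D_K}+\sqrt{D_0}+\sqrt R\big).$$

Young's inequality now gives a bound that is uniform over the iterations:

$$D_K(\delta)\le C(D_0(\delta)+\delta)\quad\text{for all }K.\tag{4.5}$$

Next write

$$\dot y^k(t)=\frac1\delta\int_0^\delta\dot y^k(t+\tau)\,d\tau-\frac1\delta\int_0^\delta\big(\dot y^k(t+\tau)-\dot y^k(t)\big)\,d\tau.$$

The first integral equals $y^k(t+\delta)-y^k(t)$ minus any intervening jump, so its squared norm is at most $Cd_k$ by (4.1). The second is controlled by (4.5). Since $E_k\le C(\|y^k\|^2+\|\dot y^k\|^2)$, we obtain

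$$E_k\le C\Big(\frac{d_k}{\delta^2}+\delta+\frac1\delta\int_0^\delta D_0(\tau)\,d\tau\Big).\tag{4.6}$$

Letting $k\to\infty$ and then $\delta\to0$ proves that $E_k\to0$.

For $0<s<1/2$, extension by zero preserves $W^{s,2}$ [11, Chapter 1, Theorem 11.4]. Hence odd and even extension do as well, and the hypothesis on $\dot y^0$ gives

$$\int_0^TD_0(\tau)\tau^{-1-2s}\,d\tau<\infty.\tag{4.7}$$

In (4.6) take $\delta=\mu/\sqrt k$, where $\mu$ is a large constant and $k>(\mu/T)^2$. Multiply by $k^{s-1}$ and sum up to $K$. The second term has a bounded sum because $s<1/2$. So does the third, by (4.7) and

$$\sum_{k\le\mu^2/\tau^2}k^{s-1/2}\le C(\mu/\tau)^{1+2s}.$$

The first term contributes at most

$$\frac C{\mu^2}\sum_{k=1}^Kk^sd_k\le\frac C{\mu^2}\Big(E_0+\sum_{k=1}^Kk^{s-1}E_k\Big).$$

For large $\mu$ the last sum is absorbed by the left side, which proves (4.3). □

To pass from norms to individual instants, we need one bound that covers many iterations at once. The growth $k^{1/4}$ in it also occurs for powers of the identity minus the Volterra operator [12].

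**Lemma 4.3** (kernel bound). *For $k\ge1$, let $\Gamma_k(t,t')$ be the maximum of*

$$\Big|\sum_{m=0}^k\lambda_m^j\bar\lambda_m^{j'}\chi_m(t)\tilde\chi_m(t')\Big|$$

*over $j,j'\in\{0,\dots,k\}$ and $\chi,\tilde\chi\in\{\varphi,\psi\}$. Then $\Gamma_k$ is symmetric, and*

$$\sup_t\int_0^T\Gamma_k(t,t')\,dt'\le Ck^{1/4}.\tag{4.8}$$

*Consequently, for complex $a_m$ and $\chi\in\{\varphi,\psi\}$,*

$$\Big\|\max_{0\le j\le k}\Big|\sum_{m=0}^k\lambda_m^ja_m\chi_m\Big|\,\Big\|_2^2\le Ck^{1/4}\sum_m|a_m|^2.\tag{4.9}$$

**Proof.** Symmetry is clear. By (3.4), the sum defining $\Gamma_k$ is a combination of four sums

$$S=\sum_{m=0}^kn_m^2(\cos\theta_m)^{j+j'}e^{i(mu+\kappa\theta(m))},\qquad u=\frac{\pi(\pm t\pm t')}T,\quad|\kappa-(j-j')|\le2.$$

The weights are bounded and increase with $m$. Let $\varepsilon=\operatorname{dist}(u,2\pi\mathbb Z)$, which we may suppose positive, and put $N_*=C_0\sqrt{|\kappa|/\varepsilon}$. If $C_0$ is large enough, (3.3) gives $|\kappa\theta'(m)|\le\varepsilon/2$ for $m\ge N_*$. By (3.7), those terms contribute at most $C/\varepsilon$. The term $m=0$ is bounded.

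Split the remaining terms into blocks $N\le m<2N$, with $N\le N_*$ a power of $2$. On such a block, the second derivative of the phase has size $|\kappa|/N^3$. The weights there are at most $Ce^{-c|\kappa|/N^2}$, because $j+j'\ge|\kappa|-2$. By (3.8), the block contributes at most

$$C|\kappa|^{1/4}\Big(\frac{|\kappa|}{N^2}\Big)^{1/4}e^{-c|\kappa|/N^2}+C\frac{N^{3/2}}{|\kappa|^{1/2}}.$$

Summing over $N$ gives at most $C|\kappa|^{1/4}\varepsilon^{-3/4}$. Since $|\kappa|\le k+2$ and trivially $|S|\le Ck$, we arrive at

$$|S|\le Ck^{1/4}\varepsilon^{-3/4}+C\min\{k,1/\varepsilon\}.$$

Integration in $t'$ proves (4.8).

For (4.9), choose a maximizing index $j(t)$ measurably, and let $A$ be the linear operator $a\mapsto\sum_{m\le k}\lambda_m^{j(t)}a_m\chi_m(t)$. The kernel of $AA^*$ is bounded in modulus by $\Gamma_k$. Schur's test [9, Theorem 5.2] and (4.8) give $\|A\|^2=\|AA^*\|\le Ck^{1/4}$. □

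**Theorem 4.4** (the exact threshold). *Under Assumption 3.1, if $\dot x^0,\dot p^0\in W^{1/4,2}(0,T)$, then $\dot x^k(t)$, $\dot p^k(t)$, $z^k(t)$ and $w^k(t)$ tend to $0$ for almost every $t$. Thus, for $s\ge0$, almost everywhere convergence holds for all starting arcs with derivatives in $W^{s,2}$ if and only if $s\ge1/4$.*

**Proof.** Define the vectors

$$\zeta_m^k=\xi_m\int_0^Tx^k\varphi_m\,dt+i\int_0^T\dot p^k\varphi_m\,dt,\qquad F_m^k=\int_0^T(\hat p^k\psi_m-i\hat x^k\varphi_m)\,dt$$

in $\mathbb C^n$, and the real-linear operator

$$\mathcal V\zeta=\Big(-\sum_m(\operatorname{Re}\zeta_m)\psi_m,\ \sum_m(\operatorname{Im}\zeta_m)\varphi_m\Big).$$

The basis properties give $\dot y^k=\mathcal V\zeta^k$, $\|\mathcal V\zeta\|_2\le\|\zeta\|_{\ell^2}$ and $\|\zeta^k\|_{\ell^2}^2\le E_k$.

Test $\hat x^k=x^k-\Delta\dot p^k$ against $\varphi_m$, and $\hat p^k=p^k-\Delta\dot x^k$ against $\psi_m$. In the second case, integrate by parts and use (3.1) and (3.5). This gives

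$$\int\hat x^k\varphi_m=\frac{\operatorname{Re}\zeta_m^k}{\xi_m}-\Delta\operatorname{Im}\zeta_m^k,\qquad\int\hat p^k\psi_m=\frac{\operatorname{Im}\zeta_m^k}{\xi_m}+\Delta\operatorname{Re}\zeta_m^k.$$

In other words,

$$\Delta\zeta_m^k=i\zeta_m^k/\xi_m+F_m^k,\quad\text{or equivalently}\quad\zeta_m^k=\lambda_m(\zeta_m^{k-1}+F_m^k).\tag{4.10}$$

We also need to know $\mathcal VF^k$. By (3.5), the triples $(\dot\varphi_m,\varphi_m(0),-\varphi_m(T))/\xi_m$ form an orthonormal basis of the orthogonal complement of $(1,1,1)$ in $\mathcal L^2\times\mathbb R^2$. Projecting $(g,0,0)$ onto it shows that

$$\sum_m\Big(\int g\psi_m\Big)\psi_m=g-\frac1{T+2}\int g.$$

Hence

$$\mathcal VF^k=\Big(-\hat p^k+\frac1{T+2}\int\hat p^k,\ -\hat x^k\Big),\qquad\|\mathcal VF^k\|_1\le C\|\hat y^k\|_1.\tag{4.11}$$

Fix $k\ge1$ and split $\mathcal V=\mathcal V_\le+\mathcal V_>$ according to whether $m\le k$ or $m>k$. For $k\le j\le2k$, use the second form of (4.10) on the low modes and the first form on the high modes. With products of sequences taken termwise, this gives

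$$\begin{aligned}\dot y^j={}&\mathcal V_\le(\lambda^{j-k}\zeta^k)+\mathcal V_>\zeta^k+\sum_{\nu=k+1}^j\mathcal V_>(i\zeta^\nu/\xi)\\&+\sum_{\nu=k+1}^j\Big(\mathcal V_\le(\lambda^{j-\nu+1}F^\nu)+\mathcal VF^\nu-\mathcal V_\le F^\nu\Big).\end{aligned}$$

Let $f_k(t)$ and $g_k(t)$ be the maxima over $j$ of the moduli of the first and second lines on the right.

In the first line, the first term is controlled by (4.9), and the second has norm at most $\sqrt{E_k}$. The sum has at most $k$ terms, each of norm at most $\sqrt{E_k}/\xi_{k+1}\le C\sqrt{E_k}/k$. Therefore

$$\|f_k\|_2^2\le Ck^{1/4}E_k.$$

In the second line, each term with $\mathcal V_\le$ is bounded at $t$ by $C\int\Gamma_k(t,t')|\hat y^\nu(t')|\,dt'$, whatever $j$ is. By (4.8), (4.11) and (4.1),

$$\|g_k\|_1\le Ck^{1/4}\sum_{\nu>k}\|\hat y^\nu\|_1\le Ck^{1/4}E_k.$$

Since $E_k$ is nonincreasing, Theorem 4.2 with $s=1/4$ shows that $k^{1/4}E_k$ is summable over the powers of $2$. So $f_k^2+g_k$ is summable over them at almost every $t$, and there

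$$\max_{k\le j\le2k}|\dot y^j(t)|\le f_k(t)+g_k(t)\to0.$$

Thus $\dot y^j\to0$ almost everywhere. The claims for $z^k=x^k-\Delta\dot p^k$ and $w^k=\dot x^k-\Delta p^k$ follow, because $y^k\to0$ uniformly. The necessity of $s\ge1/4$ is Theorem 3.3. □

## 5 Variants and open questions

Conditions (2.2)–(2.3) are symmetric between the primal and dual problems of [15]. Theorems 3.3 and 4.4 therefore also hold for the fixed endpoints $x(0)=x(T)=0$, with Assumption 3.1(b) replaced by $L(-x,v)=L(x,v)$.

It is asked in [15, Section 4] whether starting with bounded derivatives would improve the description of convergence. In our example for (1.3), the derivatives are continuous and uniformly bounded. By Theorem 4.2 they converge in $\mathcal L^2$, and hence in every $\mathcal L^q$ with $q<\infty$. Still they converge at no interior instant. Boundedness, even together with norm convergence, cannot supply pointwise convergence.

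The sufficiency of $s\ge1/4$ has been proved only under Assumption 3.1. The proof of (4.5) reflects the arcs at the endpoints, and it does not cover a solution that reaches its rest point after an initial bang arc. Whether such a junction can raise the threshold is open. Our results also keep $r$ fixed, so they leave room for faster convergence at corners under variable proximal terms like those in [16].
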